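\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{The 64\% Rule Survives Abstention from Alienation\\ in Jointly Log-Concave Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Caplin and Nalebuff showed that when everyone votes and ideal points are log-concave, some platform concedes at most $1-1/e<64\%$ of the vote to any challenger, however many issues there are.
We ask whether this remains true when voters with Euclidean preferences abstain because both platforms are too far away.
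Log-concavity of ideal points is no longer enough: as the dimension grows, every quota short of unanimity can fail, even if tolerance is independent of ideology.
Our main theorem restores the sharp constant $1-1/e$, in every dimension and on every closed convex policy set, under a joint log-concavity condition on ideal points and tolerance, measured in squared distance.
The condition allows a common alienation radius, and it allows tolerance to be correlated with ideology.
When policy is unconstrained, the stable platform is the mean of the voters who accept it.
On a policy interval, the same condition rules out leapfrogging in pure-strategy equilibrium for office-first parties with any single-peaked preferences.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Which conclusions of spatial voting theory hold when the platforms determine who votes?
\citet{RayPai2026} show that even the ideological order of two parties can be lost.
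In their model a citizen votes only if she finds at least one platform acceptable, so a party that moves also changes the active electorate.
The same mechanism threatens a more basic conclusion, namely that some platform can be defended against all challengers.

With several issues, a platform that is unbeaten under simple majority rarely exists \citep{Plott1967}.
The standard substitute is the mean voter theorem of \citet{CN1988,CN1991}, which builds on an inequality of \citet{Grunbaum1960}.
If ideal points have a log-concave density, no challenger to the mean voter's favorite platform receives more than $1-1/e$ of the vote.
The proof cuts one fixed population with a hyperplane.
Under abstention there is no fixed population.
A challenger can mobilize citizens who would never turn out for the incumbent, and the active voters need not be log-concave.

Abstention from alienation has been studied since \citet{HO1969}; see also \citet{AG1992} and \citet{Llavador2000}, and \citet{ADM2006} for evidence.
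Exact equilibria are known under strong conditions of symmetry or of concavity of voting probabilities \citep{HLO1972,McKelvey1975}.
\citet{JSF2021} and \citet{WolfMeir2026} study how abstention polarizes candidates on a line.
To our knowledge, the mean voter theorem has not been extended to turnout that depends on the platforms.

We work with Euclidean preferences and a closed convex policy set.
A voter's \emph{tolerance} is the squared distance at which she stops accepting a platform.
We first show that abstention can destroy the theorem completely.
For every quota below one, there is an electorate with log-concave ideal points and independent tolerance in which every feasible platform is defeated at that quota.

Our main result, Theorem \ref{thm:main}, shows that nothing is lost when ideal points and tolerance are \emph{jointly} log-concave, in the sense of Axiom \ref{ax:joint}.
Any platform that maximizes the total surplus of the voters who accept it receives at least $1/e$ of the votes cast against every challenger.
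The bound depends neither on the dimension nor on the level of turnout, and the constant is the best possible.
The proof uses the localization method of \citet{LS1993} and \citet{FG2004} to reduce the problem to a line.
The new step is an inequality that limits how many abstainers a challenger can mobilize.

We then return to party order.
\citet{RayPai2026} exclude leapfrogging by restricting the parties' preferences.
Theorem \ref{thm:order} shows that, on a policy interval, Axiom \ref{ax:joint} excludes it in pure strategies for all single-peaked party preferences.

Section \ref{sec:model} sets out the model and Section \ref{sec:counterexample} gives the counterexample.
Section \ref{sec:joint} proves the main theorem.
Section \ref{sec:order} treats leapfrogging.

\section{Model}
\label{sec:model}

The policy set $X\subseteq\R^n$ is nonempty, closed and convex.
There is a unit mass of voters.
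Each has an ideal point $\theta\in\R^n$ and a tolerance $\kappa\in\R$.
Her surplus from platform $x$ is
\[
U_x=\kappa-|\theta-x|^2,
\]
and she \emph{accepts} $x$ if $U_x>0$.
The attraction intervals of \citet{RayPai2026} thus become balls of radius $\sqrt\kappa$ around the ideal points.
A voter with $\kappa\le0$ accepts nothing.
We write $\Prob$ and $\E$ for mass and average over voters.
We assume throughout that some platform in $X$ is accepted by a positive mass of voters.

\begin{axiom}[Log-concavity of ideal points]
\label{ax:ideal}
The ideal point $\theta$ has a log-concave density $f$ on $\R^n$.
\end{axiom}

We use two standard facts.
Log-concave densities have exponentially decaying tails, and integrating out some variables of a log-concave function leaves a log-concave function \citep{Prekopa1973}.

\subsection*{Electoral outcomes}

In a contest between $x$ and $y$, a voter turns out if she accepts at least one of them.
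She then votes for the nearer one, and abstains if they are equally near.
The vote for $x$ is therefore
\[
N(x,y)=\Prob(U_x>0,\ U_x>U_y).
\]

\begin{definition}
A platform $x\in X$ is \emph{$\delta$-stable} if
\[
N(y,x)\le\delta\,\bigl(N(x,y)+N(y,x)\bigr)\qquad\text{for every }y\in X.
\]
It is \emph{unbeaten} if it is $\frac12$-stable.
\end{definition}

The quota $\delta$ is a share of the votes cast.
Abstainers do not count in favor of the incumbent.

\subsection*{Party objectives}

Party objectives matter only in Section \ref{sec:order}, where we take them from \citet{RayPai2026}.
Let $X$ be an interval.
Parties $A$ and $B$ have single-peaked preferences on $X$, which fall strictly on each side of their peaks $\tau_A<\tau_B$.
They choose platforms $s$ and $t$, and the party with more votes wins.
The parties are \emph{office-first}: each ranks a win above a tie and a tie above a loss, and breaks indifference by its preference over its own platform.
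A profile has \emph{reversed order} if $t<s$.
\emph{Mutual leapfrogging} is the special case $t<\tau_A<\tau_B<s$.

\section{Log-concave ideal points are not enough under abstention}
\label{sec:counterexample}

We begin with the benchmark of full turnout.

\begin{proposition}[\citealp{CN1991}]
\label{prop:CN}
Suppose Axiom \ref{ax:ideal} holds and everyone votes. Then the point of $X$ nearest to $\E\theta$ is $(1-1/e)$-stable.
\end{proposition}

With abstention, no constant below one can take the place of $1-1/e$.
In the example, a challenger can usually win by a landslide if it gives up the least tolerant of the incumbent's voters and pleases all the others.
Once many classes have been given up, a challenger wins by a landslide by bringing them all back.

\begin{proposition}
\label{prop:counter}
For every $\delta\in(0,1)$ there are a dimension $n$, a compact convex set $X\subseteq\R^n$, and an electorate satisfying Axiom \ref{ax:ideal} in which no platform is $\delta$-stable.
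Tolerance in this electorate is positive, takes finitely many values, and is independent of the ideal point.
\end{proposition}

\begin{proof}
Choose an integer $L\ge2$ with $L/5>\delta/(1-\delta)$.
Put $K=L^2$ and $m=16K$, so that $Ke^{-m/2}\le1$.
Let $M$ be large.
The ideal point consists of $K$ blocks $M^{2j}Z^j\in\R^m$, $j=1,\dots,K$, where all coordinates of $Z^1,\dots,Z^K$ are independent exponential variables with mean one.
Its density is log-concave.
Let $S_j$ be the average of the coordinates of $Z^j$.
Chebyshev's inequality gives $\Prob(S_j\le\frac34)\le16/m=1/K$.

For $t\in[\frac14,\frac34]^K$, let $x(t)$ have $j$th block $M^{2j}t_j(1,\dots,1)$.
Let $X$ be the set of these points.
There are $K+1$ tolerance classes.
Class $k\in\{0,\dots,K\}$ has radius $r_k=M^{2k+1}$.
Let $c_k$ be the volume of a ball of radius $r_k$ in $\R^{m(K-k)}$, multiplied by $\prod_{j>k}(M^{-2jm}e^{-m/4})$, with $c_K=1$.
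For any event $F$ determined by $Z^1,\dots,Z^k$, we claim that
\begin{equation}
\label{eq:limit}
\frac{\Prob\bigl(|\theta-x(t)|<r_k,\ F\bigr)}{c_k}\longrightarrow G_k\,\Prob(F),
\qquad
G_k=\exp\Bigl(-m\sum_{j>k}\bigl(t_j-\tfrac14\bigr)\Bigr),
\end{equation}
uniformly in $t$ as $M\to\infty$.
Indeed, for fixed $Z^1,\dots,Z^k$ the first $k$ blocks contribute $O(M^{4k})=o(r_k^2)$ to the squared distance, uniformly in $t$.
The other blocks must then lie in a ball of radius $(1-o(1))r_k$ around the corresponding blocks of $x(t)$.
Within distance $r_k$ of that center, their density is within a factor $e^{\pm mK/M}$ of $\prod_{j>k}(M^{-2jm}e^{-mt_j})$.
Bounded convergence gives \eqref{eq:limit}.

Assign classes independently of $\theta$, with probabilities proportional to $1/c_k$.
Count votes in units in which class $k$ has mass $1/c_k$.
Then $x=x(t)$ is accepted by a mass $G_k+o(1)$ of class $k$, and $G_0\le\dots\le G_K=1$.
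Let $i$ be the largest index with $t_i=\frac34$, or let $i=0$ if there is none.
Since $G_k\le e^{-m/2}G_i$ for $k<i$, we have $\sum_{k\le i}G_k\le2G_i$.

Suppose $i\le K-L$.
Put $T=\sum_{k>i}G_k$, so that $T\ge\max\{1,LG_i\}$.
Obtain $y$ from $x$ by raising $t_{i+1}$ to $\frac34$.
Every voter who accepts $x$ and has $S_{i+1}>\frac34$ votes for $y$.
By \eqref{eq:limit},
\[
N(y,x)\ge\Bigl(1-\frac1K\Bigr)T-o(1)\ge\frac{3T}4-o(1),
\qquad
N(x,y)\le2G_i+\frac TK+o(1)\le\frac{3T}L+o(1).
\]

Suppose instead that $i>K-L$.
Then $x$ is accepted by a mass of at most $L+1+o(1)$.
The platform $y=x(\frac14,\dots,\frac14)$ is accepted by a mass $K+1+o(1)$.
Hence $N(y,x)\ge L^2-L-o(1)$ and $N(x,y)\le L+1+o(1)$.

All errors are uniform in $t$.
For large $M$, every $x\in X$ therefore has a challenger $y$ with $N(y,x)>(L/5)N(x,y)$, and so is not $\delta$-stable.
\end{proof}

\section{Joint log-concavity of ideology and tolerance}
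\label{sec:joint}

The example places tolerance on many separate scales.
We exclude this by extending log-concavity to tolerance.

\begin{axiom}[Joint log-concavity]
\label{ax:joint}
The ideal point has a density $f$, and for some version of the conditional distribution of $\kappa$ the function
\[
H(\theta,w)=f(\theta)\,\Prob(\kappa>w\mid\theta)
\]
is log-concave on $\R^n\times\R$.
\end{axiom}

Here $H(\theta,w)$ is the density at $\theta$ of the voters who tolerate a loss of $w$.
Letting $w\to-\infty$ shows that Axiom \ref{ax:joint} implies Axiom \ref{ax:ideal}.
The axiom holds in several familiar specifications.

\begin{proposition}
\label{prop:examples}
Each of the following implies Axiom \ref{ax:joint}.
\begin{enumerate}
\item[(i)] \textbf{Concave tolerance with an independent shock.} Axiom \ref{ax:ideal} holds and $\kappa=g(\theta)+\varepsilon$, where $g$ is concave, $\varepsilon$ is independent of $\theta$, and $S(w)=\Prob(\varepsilon>w)$ is log-concave.
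\item[(ii)] \textbf{A log-concave joint density.} The pair $(\theta,\kappa)$ has a log-concave density on $\R^{n+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under (i), $H(\theta,w)=f(\theta)S(w-g(\theta))$.
The function $\log S$ is concave and nonincreasing and its argument is convex, so $H$ is log-concave.
Under (ii), $H$ is the integral of the joint density over $\kappa>w$, and Pr\'ekopa's theorem applies.
\end{proof}

Part (i) includes a common alienation radius.
It also includes quadratic utility with a normal, logistic, uniform or exponential reservation level.

We will show that the platform to defend is the one that maximizes total surplus,
\[
W(x)=\E\max\{U_x,0\}.
\]
The proof needs three lemmas.
The first writes tolerance as a concave function of a log-concave type.

\begin{lemma}
\label{lem:types}
Under Axiom \ref{ax:joint}, the electorate can be represented by types $(\theta,\xi)$ with density $e^{-\xi}$ on an open convex set $\Omega\subseteq\R^{n+1}$, with $\kappa$ a finite concave function on $\Omega$.
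In particular, $\E\max\{\kappa,0\}<\infty$, and $\Prob(U_x=0)=0$ for every $x$.
\end{lemma}

\begin{proof}
Let $\Omega$ consist of the pairs with $\theta$ in the interior of $\{f>0\}$ and $e^{-\xi}<f(\theta)$.
Define $\kappa(\theta,\xi)=\sup\{w:H(\theta,w)>e^{-\xi}\}$.
This is finite because $H(\theta,\cdot)$ decreases from $f(\theta)$ to $0$.
It is concave because the set $\{(\theta,\xi,w):\log H(\theta,w)+\xi>0\}$ is convex.
By right-continuity, $\kappa(\theta,\xi)>w$ if and only if $e^{-\xi}<H(\theta,w)$.
Integrating $e^{-\xi}$ over these $\xi$ gives $H(\theta,w)$, so the joint distribution is the right one.

A finite concave function lies below an affine function, which gives integrability.
For fixed $\xi$, the function $U_x$ is strictly concave in $\theta$.
It vanishes at most twice on each line, so its zero set is null.
\end{proof}

The second lemma is the localization theorem.

\begin{lemma}[\citealp{FG2004}]
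\label{lem:localization}
Let $g_1,g_2$ be bounded lower semicontinuous functions on a compact convex set $C\subseteq\R^{n+1}$.
Suppose both have positive integral under a log-concave probability measure on $C$.
Then both have positive integral under a probability measure $\nu$ that is either a point mass in $C$ or is carried by a segment in $C$, with density the exponential of an affine function.
\end{lemma}

For continuous functions, Fradelizi and Gu\'edon show that such a measure maximizes $\int g_2$ among the log-concave probability measures on $C$ with $\int(g_1-\epsilon)\ge0$.
The stated form follows by approximating $g_1$ and $g_2$ from below by continuous functions and taking $\epsilon>0$ small.

The third lemma is the core of the argument.
In it the incumbent is at $0$ and the challenger is at $2d$.
The voters in $(-a,b)$ accept the incumbent, those in $I$ vote for it, and $J$ contains everyone who can vote for the challenger.

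\begin{lemma}
\label{lem:line}
Let $\alpha\in\R$, $d>0$ and $-a<b$, and suppose $\int_{-a}^b ue^{\alpha u}\,du\le0$. Put
\[
I=(-a,\min\{b,d\}),\qquad J=\{u>d:(u+a)(u-b)<4d(u-d)\}.
\]
Then
\[
R:=\frac{\int_Je^{\alpha u}\,du}{\int_Ie^{\alpha u}\,du}\le e-1.
\]
\end{lemma}

\begin{proof}
The hypothesis forces $a>0$.
If $b\le0$, then $(u+a)(u-b)>u^2\ge4d(u-d)$ for $u>d$, so $J$ is empty.
Let $b>0$.
Lowering $a$ toward $0$ shrinks $I$.
It does not shrink $J$, since $J$ always contains $(d,b]$ and $(u+a)(u-b)$ falls for $u>b$.
We may therefore assume $\int_{-a}^b ue^{\alpha u}\,du=0$.
If $\alpha=0$, then $a=b$, the reflection $u\mapsto2d-u$ maps $J$ onto $I$, and $R=1$.
Otherwise we rescale the line so that $\alpha=\pm1$.

On an interval of half-length $h$, the mean of the density proportional to $e^{\alpha u}$ is the midpoint plus $\alpha\mu(h)$, where
\[
\mu(h)=h\coth h-1=h-1+\frac{2h}{e^{2h}-1}=\sum_{j\ge1}\frac{2h^2}{h^2+j^2\pi^2}.
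\]
These expressions show that $\mu'<1$, and that $\mu(h)/h^2$ is decreasing and at most $\frac13$.
Also $\mu(h)/h$ is increasing, since its derivative is $h^{-2}-\sinh^{-2}h$.
Hence $\mu\le h\mu'\le2\mu$.
Direct differentiation gives $h\mu'=h^2-\mu^2-\mu$, so
\begin{equation}
\label{eq:mu}
2\mu\le h^2-\mu^2\le3\mu.
\end{equation}

From now on $h=(a+b)/2$ and $\mu=\mu(h)$.
The zero-mean condition says that $a=h+\alpha\mu$ and $b=h-\alpha\mu$.
Completing the square gives
\[
J=\{u>d:(u-2d+\alpha\mu)^2<h^2-4\alpha\mu d\}.
\]
We may assume that $J$ is nonempty.
Put $k=\sqrt{h^2-4\alpha\mu d}$ and $u_+=2d-\alpha\mu+k$.
If $d<b$, then $I=(-a,d)$, $J=(d,u_+)$ and $u_+>b$.

\medskip\noindent\emph{Case 1: $d\ge b$.}
Here $I$ has half-length $h$, and $J$ lies in an interval of half-length $k$ whose midpoint is $2d$ further right.
Thus $R\le e^{2\alpha d}\sinh k/\sinh h$.
The function
\[
\log\frac{\sinh k}{k}=\sum_{j\ge1}\log\Bigl(1+\frac{k^2}{j^2\pi^2}\Bigr)
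\]
is concave in $k^2$, with slope $\mu/(2h^2)$ at $k=h$.
Write $k^2=h^2(1-\lambda)$, so that $\lambda<1$ and $2\alpha d=\lambda h^2/(2\mu)$.
The tangent bound gives
\[
2\log R\le c\lambda+\log(1-\lambda),\qquad c=\frac{h^2-\mu^2}{\mu},
\]
and $2\le c\le3$ by \eqref{eq:mu}.
For $\lambda\le0$ the right side is at most $(c-1)\lambda\le0$.
For $\lambda>0$ it is at most $3\lambda+\log(1-\lambda)\le2-\log3$.
Hence $R\le e/\sqrt3<e-1$.

\medskip\noindent\emph{Case 2: $d<b$ and $\alpha=-1$.}
Hold $a$ and $b$ fixed and consider the incumbent's margin
\[
D(d)=\int_Ie^{-u}\,du-\int_Je^{-u}\,du=e^a-2e^{-d}+e^{-u_+}.
\]
The distribution function $F$ of the density proportional to $e^{-u}$ on $(-a,b)$ is concave there.
The mean is zero, so Jensen's inequality gives $F(0)\ge\int F\,dF=\frac12$.
Since $u_+=b$ at $d=0$, this says that $D(0)\ge0$.
Next, $k\ge h$, so $u_+-d\ge h\ge\mu/h\ge\mu/k$.
Therefore
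\[
D'(d)=2e^{-u_+}\Bigl(e^{u_+-d}-1-\frac\mu k\Bigr)\ge0,
\]
and $R\le1$.

\medskip\noindent\emph{Case 3: $d<b$ and $\alpha=1$.}
Let $p=a+d$ and $q=u_+-d$ be the lengths of $I$ and $J$, and let $z=b-d\in(0,q)$.
Then
\[
R=\frac{e^q-1}{1-e^{-p}}.
\]
The equation defining $u_+$ is $(q+p)(q-z)=4dq$, and $d=(p-z)/2-\mu$.
Together they give $(p-q)(q+z)=4\mu q$.
Put $\beta=(p-q)/q>0$ and $\sigma=(q+z)/q\in(1,2)$.
Then
\begin{equation}
\label{eq:param}
4\mu=q\beta\sigma,\qquad 2h=q(\beta+\sigma).
\end{equation}

Suppose first that $\beta\ge2$.
Since $(p+q)/2=h+q(2-\sigma)/2$ and $\mu'<1$,
\[
\mu\Bigl(\frac{p+q}2\Bigr)\le\frac{q\beta\sigma}4+\frac{q(2-\sigma)}2\le\frac{q\beta}2=\frac{p-q}2.
\]
So the density proportional to $e^v$ on $(-p,q)$ has mean at most zero.
Its distribution function $F$ is log-concave, and Jensen's inequality gives $\log F(0)\ge\int\log F\,dF=-1$.
Hence $R=1/F(0)-1\le e-1$.

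Now suppose that $\beta<2$.
Substituting \eqref{eq:param} in the upper bound of \eqref{eq:mu} gives
\begin{equation}
\label{eq:q}
\frac3q\ge2+\frac\beta\sigma+\sigma\Bigl(\frac1\beta-\frac\beta4\Bigr).
\end{equation}
The expression $R=(e^q-1)/(1-e^{-(1+\beta)q})$ is decreasing in $\beta$.
It is increasing in $q$, because
\[
\frac{e^q}{e^q-1}>\frac1q>\frac{1+\beta}{e^{(1+\beta)q}-1}.
\]
We consider three ranges of $\beta$.

If $\beta\le\frac45$, the right side of \eqref{eq:q} is increasing in $\sigma\ge1$, since its derivative is at least $1/\beta-5\beta/4>0$.
Its value at $\sigma=1$ is $(3\beta+2)(\beta+2)/(4\beta)$.
Thus $(p+q)/2=q(\beta+2)/2\le6\beta/(3\beta+2)$.
Since $q<p$,
\[
R=e^{(p+q)/2}\,\frac{\sinh(q/2)}{\sinh(p/2)}\le e^{(p+q)/2}\,\frac qp\le\frac{e^{6\beta/(3\beta+2)}}{1+\beta}.
\]
The last expression is increasing while $9\beta^2\le8$.
Hence $R\le\frac59e^{12/11}<1.66$.

If $\frac45\le\beta\le\frac65$, the arithmetic--geometric mean inequality in \eqref{eq:q} gives $3/q\ge2+\sqrt{4-\beta^2}\ge3.6$.
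Hence $q\le\frac56$, and
\[
R\le\frac{e^{5/6}-1}{1-e^{-3/2}}<1.68.
\]

If $\frac65\le\beta<2$, then \eqref{eq:param} gives $4\mu q\le h^2$ and $h<2q$.
So $\mu(h)/h\le h/(4q)<\frac12$.
On the other hand $\mu(1.8)/1.8>\frac12$, because $e^{3.6}<37$.
Thus $h<1.8$.
Since $h^2/\mu(h)$ is increasing, $q\le1.8^2/(4\mu(1.8))<0.9$.
Hence
\[
R\le\frac{e^{0.9}-1}{1-e^{-1.98}}<1.70.
\]

In all three ranges $R<1.70<e-1$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Mean voter theorem under abstention]
\label{thm:main}
Suppose Axiom \ref{ax:joint} holds.
Then $W$ attains its maximum on the closed convex set $X$, and every maximizer $x$ is $(1-1/e)$-stable:
\[
N(x,y)\ge\frac1e\bigl(N(x,y)+N(y,x)\bigr)\qquad\text{for every }y\in X.
\]
If $X=\R^n$, the maximizers are exactly the platforms that are accepted by a positive mass and satisfy
\[
x=\E[\theta\mid U_x>0].
\]
No quota $\delta<1-1/e$ guarantees a $\delta$-stable platform in all dimensions.
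\end{theorem}

\begin{proof}
\emph{The maximizers.}
By Lemma \ref{lem:types} and dominated convergence, $W$ vanishes at infinity and is differentiable, with
\[
\nabla W(x)=2\,\E\bigl[(\theta-x)\one\{U_x>0\}\bigr].
\]
It is positive somewhere on $X$, so it attains a positive maximum there.
Moreover,
\[
W(x)=\int_{\R^n}\int_0^\infty H\bigl(\theta,|\theta-x|^2+w\bigr)\,dw\,d\theta.
\]
The integrand is log-concave in $(x,\theta,w)$, since $H$ is log-concave and nonincreasing in its last argument.
Hence $W$ is log-concave.
Its maximizers on $\R^n$ are therefore the points with $W>0$ and $\nabla W=0$, as stated.

\medskip\noindent\emph{Reduction to a segment.}
Let $x$ maximize $W$ on $X$, and let $y\in X$ be different from $x$.
Put $2d=|y-x|$ and $u=\langle\theta-x,y-x\rangle/(2d)$.
Then $U_y=U_x+4d(u-d)$, so
\[
N(x,y)=\Prob(U_x>0,\ u<d),\qquad N(y,x)=\Prob(U_y>0,\ u>d).
\]
Since $X$ is convex, the first-order condition gives $\E[u\,\one\{U_x>0\}]\le0$.

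Assume that $N(y,x)>(e-1)N(x,y)$.
On the type space $\Omega$ of Lemma \ref{lem:types}, define
\begin{align*}
g_1&=\max\{-u,0\}\,\one\{U_x>0\}-\max\{u,0\}\,\one\{U_x\ge0\},\\
g_2&=\one\{U_y>0,\ u>d\}-(e-1)\,\one\{U_x\ge0,\ u\le d\}.
\end{align*}
Both are lower semicontinuous, because the concave function $\kappa$ is continuous on $\Omega$.
The sets $\{U_x=0\}$ and $\{u=d\}$ are null, so $\E g_1\ge0$ and $\E g_2>0$.

Multiply the density by $e^{-\epsilon u}$ for a small $\epsilon>0$.
It stays log-concave and integrable, and the integral of $g_2$ stays positive.
The integral of $g_1$ becomes positive, because $ue^{-\epsilon u}<u$ for $u\ne0$ and $\Prob(U_x>0)>0$.
Both integrals remain positive on a large enough compact convex subset of $\Omega$.
Lemma \ref{lem:localization} now gives a measure $\nu$ under which $g_1$ and $g_2$ have positive integrals.
In particular,
\begin{equation}
\label{eq:needle}
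\int u\,\one\{U_x>0\}\,d\nu<0,
\qquad
\nu(U_y>0,\ u>d)>(e-1)\,\nu(U_x>0,\ u<d).
\end{equation}

\medskip\noindent\emph{The contradiction.}
By \eqref{eq:needle}, the support of $\nu$ contains a type with $u<0$ and a type with $u>d$.
So it is a segment on which $u$ is an affine coordinate.
In this coordinate, $\nu$ has density proportional to $e^{\alpha u}$ on an interval $[u_0,u_1]$.
The function $U_x+u^2$ is concave there, because it equals $\kappa$ minus the squared length of the component of $\theta-x$ orthogonal to $y-x$.
Hence $\{U_x>0\}$ is an interval, with endpoints $-a<b$, and $\int_{-a}^b ue^{\alpha u}\,du<0$.

Let $I$ and $J$ be as in Lemma \ref{lem:line}.
The set $\{U_x>0,\ u<d\}$ agrees with $I$ up to endpoints.
We claim that $\{U_y>0,\ u>d\}\subseteq J$.
Every $u\in(d,b]$ is in $J$, so we need only consider $u>b$, in which case $b<u_1$ and $U_x(b)=0$.
The function $U_x(u)+(u+a)(u-b)$ is concave, is nonnegative at $-a$, and vanishes at $b$.
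It is therefore nonpositive for $u>b$.
For such $u$, the inequality $U_y>0$ gives
\[
(u+a)(u-b)\le-U_x<4d(u-d),
\]
which proves the claim.
Lemma \ref{lem:line} now contradicts the second inequality in \eqref{eq:needle}.

\medskip\noindent\emph{Sharpness.}
We use the example of \citet{CN1988}.
Let $X=\R^n$, let $\theta$ be uniform on a simplex, and let $\kappa$ be a constant above its squared diameter.
A platform outside the simplex loses unanimously to its projection on the simplex.
A platform $x$ in the simplex is accepted by everyone and has a barycentric coordinate $\lambda(x)\ge1/(n+1)$.
As $\epsilon\downarrow0$, the share of the challenger $x-\epsilon\nabla\lambda$ tends to
\[
\Prob\bigl(\lambda(\theta)<\lambda(x)\bigr)\ge1-\Bigl(\frac n{n+1}\Bigr)^n.
\]
The right side tends to $1-1/e$ as $n\to\infty$.
\end{proof}

\begin{remark}
The equation $x=\E[\theta\mid U_x>0]$ is the fixed-point condition of the mean-shift procedure in statistics, whose link with a potential such as $W$ is well known \citep{Cheng1995}.
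Welfare-maximizing platforms also arise, through pivotal voting, in \citet{Ledyard1984}.
What Theorem \ref{thm:main} adds is the guarantee against every challenger, however distant.
\end{remark}

\begin{remark}
The theorem does not extend to arbitrary attraction intervals, even on a line.
Let $X=(-\infty,0]$, let $\theta$ have density $e^\theta$ on $X$, and let a voter at $\theta$ accept $[\theta,0]$.
If active voters choose the nearer platform, then $x-\epsilon$ receives the share $e^{-\epsilon/2}$ against $x$.
No platform is $\delta$-stable for any $\delta<1$.
\end{remark}

\section{Joint log-concavity prevents leapfrogging}
\label{sec:order}

In the example of \citet{RayPai2026}, two unbeaten platforms tie, and a party that moves between them loses.
This is what holds the parties in reversed order.
Axiom \ref{ax:joint} makes such a gap impossible.

We use the equality case of the Pr\'ekopa--Leindler inequality \citep{Dubuc1977}.
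Suppose that nonnegative functions $\phi_0,\phi_1,\phi$ on $\R^2$ have the same finite positive integral, and that for some $\lambda\in(0,1)$ we have $\phi((1-\lambda)p+\lambda q)\ge\phi_0(p)^{1-\lambda}\phi_1(q)^\lambda$ for all $p,q$.
Then the three functions are translates of one another, up to null sets.

\begin{theorem}
\label{thm:order}
Suppose Axiom \ref{ax:joint} holds.
\begin{enumerate}
\item[(i)] In any dimension, if $s$ and $t$ are unbeaten, then any two platforms on the segment joining them tie.
\item[(ii)] If $X$ is an interval and the parties are office-first with single-peaked preferences, then no pure-strategy Nash equilibrium has reversed order. In particular, none exhibits mutual leapfrogging.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\ell=|s-t|>0$ and $\eta=(s-t)/\ell$, and put $x_a=t+a\eta$.
Write $\theta=t+u\eta+z$ with $z\perp\eta$, and let $\rho=\sqrt{\max\{\kappa-|z|^2,0\}}$.
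A voter accepts $x_a$ if and only if $|u-a|<\rho$.
For $v\ge0$, define
\[
Q(u,v)=\int_{\eta^\perp}H\bigl(t+u\eta+z,\ v^2+|z|^2\bigr)\,dz,
\]
with no integration if $n=1$.
This is the density at $u$ of the voters with $\rho>v$.
It is log-concave, and it is nonincreasing and right-continuous in $v$.
The voters who accept $x_a$ have density $Q(u,|u-a|)$.

Let $\Phi_a(u,v)$ equal $Q(u,v)$ when $v>|u-a|$ and zero otherwise.
It is log-concave in $(a,u,v)$.
So the function
\[
\Lambda(a)=\iint\Phi_a\,du\,dv=\E\max\{\rho-|u-a|,0\}
\]
is log-concave.
By Lemma \ref{lem:types} it is finite and differentiable, with
\[
\Lambda'(a)=\Prob(U_{x_a}>0,\ u>a)-\Prob(U_{x_a}>0,\ u<a).
\]
The margin $N(x_\epsilon,t)-N(t,x_\epsilon)$ tends to $\Lambda'(0)$ as $\epsilon\downarrow0$.
Since $t$ is unbeaten, $\Lambda'(0)\le0$.
In the same way, $\Lambda'(\ell)\ge0$.
Also $\Lambda(0)$ and $\Lambda(\ell)$ are positive, since a platform accepted by no mass loses to one accepted by a positive mass.
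Concavity of $\log\Lambda$ now gives $\Lambda'=0$ on $[0,\ell]$.

By Dubuc's theorem, each $\Phi_a$ with $a\in[0,\ell]$ is a translate of $\Phi_0$.
We identify the translation.
Since $\Lambda(a)>0=\Lambda'(a)$, voters on both sides of $a$ accept $x_a$.
Monotonicity and log-concavity then make $Q$ positive near $(a,0)$.
Thus $(a,0)$ is the unique lowest point of the closed support of $\Phi_a$, and the translation is by $(a,0)$.
Using right-continuity in $v$, we find that for each $a\in[0,\ell]$ and almost every $u$,
\begin{equation}
\label{eq:shift}
Q(u+a,v)=Q(u,v)\qquad\text{for all }v\ge|u|.
\end{equation}

By Fubini's theorem, for almost every $u$ and all $v\ge|u|$, the function $Q(\cdot,v)$ equals $Q(u,v)$ almost everywhere on $(u,u+\ell)$.
For fixed $v>0$ these intervals overlap and cover $(-v,\ell+v)$.
So $Q(\cdot,v)$ is almost everywhere equal to a constant $\gamma(v)$ there, and $Q(u,|u|)=\gamma(|u|)$ for almost every $u$.
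By \eqref{eq:shift}, the voters who accept $x_a$ have density $\gamma(|u-a|)$ for every $a\in[0,\ell]$.
Reflection about $(a+a')/2$ now gives $N(x_a,x_{a'})=N(x_{a'},x_a)$.

(ii) Let $(s,t)$ be an equilibrium with $t<s$.
As \citet{RayPai2026} observe, the outcome is a tie, since a losing party could copy its opponent.
Both platforms are unbeaten, since otherwise one party could move and win.
By (i), either party keeps the tie when it moves within $[t,s]$.
Because $\tau_A<\tau_B$, we have $\tau_A<s$ or $t<\tau_B$.
In the first case $A$ gains from a small move to the left.
In the second case $B$ gains from a small move to the right.
Either move contradicts equilibrium.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

When alienated voters stay home, log-concavity of ideal points gives no dimension-free guarantee of stability.
For Euclidean voters and a closed convex policy set, joint log-concavity of ideal points and tolerance restores the full guarantee of Caplin and Nalebuff.
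On an interval it also keeps office-first parties in their ideological order in every pure equilibrium.
Our theorems do not cover finite policy sets, or electorates in which log-concavity holds for the alienation radius but not for its square.
We leave the sharp quota in those two cases open.

\end{document}
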